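# Exact Streaming Segmentation under the Inverse Triangle Inequality: Tight Bounds in Terms of Near-Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilad-Bachrach and Verwey showed that a time series of length $T$ can be segmented optimally in time $O(T\Delta)$ if the cost function has a strict inverse triangle inequality property on windows of length $\Delta$ and the penalty $C$ per segment is small enough. Since $\Delta$ exceeds the length of every optimal segment, this bound is quadratic when segments are long.

This work drops the strictness assumption. For every cost with the plain inverse triangle inequality property (ITIP), a randomized streaming algorithm always finds the optimum. It uses $O(T\log\Delta+N)$ cost evaluations and other operations in expectation. Here $N$ counts the candidates of the dynamic program that come within $C/2$ of being optimal. Under the earlier hypothesis $N\le T\Delta$; without it one may take $\Delta=T+1$. The count $N$ can be $O(T)$ even when segments are arbitrarily long.

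If near-ties are counted within $(1-1/k)C$ for a fixed $k\ge2$, the logarithm improves to the inverse Ackermann function $\alpha_k(\Delta)$. These bounds are worst-case optimal among always-correct algorithms that see the data only through cost evaluations. For any margin below $C/2$, such algorithms need $\Omega(T\Delta)$ evaluations even on some inputs with only $T$ near-ties.

## 1 Introduction

To segment a time series is to cut it into consecutive periods and fit a simple model on each. A segmentation is scored by its total fitting cost plus a penalty $C$ for every period. Dynamic programming (DP) minimizes this score with $O(T^2)$ cost evaluations [1, 2]. Each evaluation is a model fit, so it matters how many of them can be avoided.

Two kinds of exact acceleration are in use. The first exploits the form of the model. It includes functional pruning [3, 4], the duality test of DUST [5] and the convex hull test of Papillon [6]. The second assumes only that cutting a segment never increases its cost, a condition known as superadditivity or the ITIP. This condition holds for every class of models with an additive non-negative loss. The second kind includes PELT [7] and the DPprune algorithm of Gilad-Bachrach and Verwey [8]. The main theorem of [8] bounds the running time of DPprune by $O(T\Delta)$, provided that cutting is sufficiently profitable in every window of length $\Delta$. Both PELT and DPprune depend on frequent changes, and both can take quadratic time inside one long segment.

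This paper stays with the second, general setting. Let $N_\lambda$ be the number of DP candidates that miss the optimum of their own step by at most $\lambda C$. PELT runs in time $O(N_1)$. The difficulty is that every point inside an optimal last segment is within $C$ of optimal, because a needless cut costs at most $C$. A bound that is useful for long segments must therefore use a margin $\lambda<1$.

The main result determines what is possible for each fixed $\lambda<1$. The table gives the worst-case expected complexity over inputs with $N_\lambda\le N$, where $T\le N\le T\Delta$. It refers to always-correct algorithms that access the data through unit-time cost evaluations. The parameter $\Delta$ is a *horizon* (Definition 2), which generalizes the window length of [8].

| Margin | Complexity |
|---|---|
| $0\le\lambda<1/2$ | $\Theta(T\Delta)$ |
| $1/2\le\lambda<2/3$ | $\Theta(T\log\Delta+N)$ |
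| $2/3\le\lambda<3/4$ | $\Theta(T\log\log\Delta+N)$ |
| $3/4\le\lambda<4/5$ | $\Theta(T\log^*\Delta+N)$ |
| $1-\frac1k\le\lambda<1-\frac1{k+1}$, $k\ge2$ | $\Theta(T\alpha_k(\Delta)+N)$ |

Each upper bound implies the $O(T\Delta)$ bound of [8], in expectation. Section 5 gives conditions under which the new algorithm is nearly linear while PELT and DPprune are quadratic.

Two known ideas are used. In a metric space, every point is at least half the diameter away from one end of a diametral pair, and the factor two cannot be improved with few queries; see Indyk [9]. A directed version of this fact accounts for the threshold $1/2$. The functions $\alpha_k$ come from the shortcut graphs of Yao [10] and of Alon and Schieber [11], also called transitive-closure spanners [12]. A fixed shortcut graph does not suffice here, since one near-tie on a shortcut can spoil the bounds for many segments. The algorithm therefore places shortcuts at random, bypasses those that fail, and charges the extra work to near-ties. It has to do this before the optimum that defines those near-ties is known.

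## 2 Basic definitions

Times are the integers $0,\dots,T$. The cost of the segment $(s,t]$ is $c(s,t)$, and $C>0$ is the penalty. As in [8], a cost evaluation and an arithmetic operation each count as one step. If evaluations are more expensive, the bounds below still bound their number.

**Definition 1** ([8]). *A cost has the ITIP if it is non-negative and $c(q,s)+c(s,t)\le c(q,t)$ for all $q\le s\le t$. It is $(\Delta,\kappa,n)$ SITIP if, in addition, every window $(t,t+\Delta]$ has a subdivision $t=t_1\le\dots\le t_n=t+\Delta$ with*
$$c(t,t+\Delta)\ge\kappa+\sum_{i<n}c(t_i,t_{i+1}).$$

Every cost $c(s,t)=\inf_{f\in\mathbb F}\sum_{s<i\le t}l(f(i),y_i)$ with $l\ge0$ has the ITIP [8]. The proof of the $O(T\Delta)$ bound in [8] uses the SITIP together with $C\le\kappa/(n+1)$.

The optimal scores of the prefixes satisfy $\mathrm{opt}(0)=0$ and
$$\mathrm{opt}(t)=\min_{s<t}v(s,t),\qquad v(s,t)=\mathrm{opt}(s)+C+c(s,t).$$
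A minimizer is denoted by $\mathrm{prev}(t)$. Define the *gain* of a pair $s\le t$ by
$$g(s,t)=\mathrm{opt}(t)-\mathrm{opt}(s)-c(s,t).$$
The recursion and the ITIP give, for $q\le s\le t$,
$$g(s,t)\le C,\qquad g(\mathrm{prev}(t),t)=C,\qquad g(q,t)\le g(q,s)+g(s,t).\tag{1}$$

**Definition 2.** *A pair $s<t$ is a $\lambda$-near-tie if $v(s,t)\le\mathrm{opt}(t)+\lambda C$, or equivalently $g(s,t)\ge(1-\lambda)C$. The number of such pairs is $N_\lambda$. An integer $\Delta\ge3$ is a horizon if $g(s,t)\le-C$ whenever $t-s\ge\Delta$.*

Assume $T\ge2$. Then $T+1$ is always a horizon. For every horizon $\Delta$ and every $0\le\lambda\le1$ we have $T\le N_\lambda\le T\Delta$. The hypothesis of [8] supplies a horizon as well.

**Lemma 1.** *If the cost is $(\Delta,\kappa,n)$ SITIP and $C\le\kappa/(n+1)$, then $\max(\Delta,3)$ is a horizon.*

*Proof.* Summing gains over the subdivision gives $g(t-\Delta,t)\le(n-1)C-\kappa\le-2C$. For $s\le t-\Delta$, (1) then gives $g(s,t)\le C-2C$. □

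The inverse Ackermann functions are normalized as in [13]. Set $\alpha_0(x)=\lceil x/2\rceil$ and $\alpha_1(x)=\lceil\sqrt x\rceil$. For $k\ge2$, set $\alpha_k(x)=0$ when $x\le1$ ($k$ even) or $x\le2$ ($k$ odd), and otherwise
$$\alpha_k(x)=1+\alpha_k(\alpha_{k-2}(x)).$$
Thus $\alpha_2=\lceil\log x\rceil$, $\alpha_3=\lceil\log\log x\rceil$ and $\alpha_4=\log^*x$, with logarithms to base two. For $k\ge2$ these functions are non-decreasing, unbounded and $O(\log x)$.

## 3 Accelerated DP

Fix an integer $k\ge2$; constants in this section depend only on $k$. Put $\theta=C/k$. A pair $s<t$ is *hot* if $g(s,t)\ge\theta$, and *cold* otherwise. There are $N=N_{1-1/k}$ hot pairs.

By (1), any increasing path from $\mathrm{prev}(t)$ to $t$ with at most $k$ steps has a hot step. The algorithm moves both ends of each potential segment inward along cold steps, so that many segments share one remaining middle step. It examines these segments only if that step is hot.

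The first lemma, a variant of the barrier argument of [7, 8], disposes of lengths beyond the horizon.

**Lemma 2.** *Let $y<t$. If*
$$v(y,t)\ge v(t-1,t)+C,\tag{2}$$
*then $v(s,t)\ge v(t-1,t)$ for all $s\le y$. Condition (2) holds whenever $t-y$ is at least a horizon.*

*Proof.* The case $s=y$ is immediate. For $s<y$,
$$v(s,t)\ge v(s,y)+c(y,t)\ge\mathrm{opt}(y)+c(y,t)=v(y,t)-C.$$
For the second claim, (1) gives $C\le g(\mathrm{prev}(t),t-1)+g(t-1,t)$, so $g(t-1,t)\ge0$. Hence $v(t-1,t)\le\mathrm{opt}(t)+C$. On the other hand, $g(y,t)\le-C$ means that $v(y,t)\ge\mathrm{opt}(t)+2C$. □

**Bands.** Let $r=\lfloor k/2\rfloor$, except that $r=2$ when $k=3$. Let $L_0$ be the least power of two with $L_0\ge8r$. The segment lengths from $L_0$ upward are divided into nested intervals, called *bands*, on $r$ levels. The *start* of a band $b=[L,L')$ is $L_b=L$.

The bands on level $r$ are the *leaves* $[L,2L)$, for $L=L_0,2L_0,4L_0,\dots$. Level $i-1$ is formed by grouping the bands of level $i$ from left to right: a band with start $L$ takes $\lfloor\sqrt L\rfloor$ consecutive children. For $k=3$ it takes $\log L$ children instead, so that it equals $[L,L^2)$. In all cases a band with start $L$ has at most $\sqrt L$ children. The starts on each level are distinct powers of two. Bands on level 1 are *top bands*.

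**Lemma 3.** *For $x\ge3$, there are $O(\alpha_k(x))$ top bands with start at most $x$.*

*Proof.* This is immediate for $k=2,3$. Otherwise let $\beta_m(x)$ count the starts up to $x$ after $m-1$ rounds of grouping, so that $\beta_1\le\alpha_2$.

Suppose that $\beta_m=O(\alpha_j+1)$ for some $j\ge2$. Consecutive starts $L<L'$ after the next round satisfy $\beta_m(L')>\sqrt L$. Hence $L\le f(L')$, where $f(x)=K(\alpha_j(x)+1)^2$ for a constant $K$. Since $\alpha_j$ is unbounded and $O(\log x)$, we have $f(f(x))\le\alpha_j(x)$ for large $x$. Applying this to the last three starts up to $x$ gives
$$\beta_{m+1}(x)\le2+\beta_{m+1}(\alpha_j(x))$$
for large $x$. Therefore $\beta_{m+1}=O(\alpha_{j+2}+1)$.

Induction from $\beta_1$ proves the lemma for even $k$. Since $\alpha_3=\alpha_2\circ\alpha_2$, we have $\alpha_4\le2\alpha_5+1$. Thus $\beta_2=O(\alpha_5+1)$, and induction from $\beta_2$ proves the lemma for odd $k\ge5$. □

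**Hops.** Each band $b$ has spacing $h_b=L_b/L_0$ and a grid $G_b=\xi_b+h_b\mathbb Z$, where $\xi_b$ is uniform on $\{0,\dots,h_b-1\}$. Let $\mathrm{fwd}_b(x)$ be the grid point in $[x+h_b,x+2h_b)$, and let $\mathrm{back}_b(y)$ be the grid point in $(y-2h_b,y-h_b]$. The pairs $(x,\mathrm{fwd}_b(x))$ and $(\mathrm{back}_b(y),y)$ are the forward and backward *$b$-hops*. Hops that leave $[0,T]$ are never evaluated and count as cold.

A sequence of at most $r$ hops belonging to $b$ or its ancestors has total length less than
$$2rh_b\le L_b/4.\tag{3}$$

**Representatives.** The representative $\rho_b(s)$ is found by starting at $s$ and visiting the bands from the top ancestor of $b$ down to $b$. At a non-leaf band, take its forward hop from the current position if that hop is cold, and otherwise stay. At a leaf, stay.

There is one exception. For $k=3$ a cold forward hop is also taken at the leaf, provided that the current position is not on the parent's grid.

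Let $R_b$ be the set of all representatives for $b$.

**Lists.** For a band $b$ and a time $y$, the set $\mathrm{List}(b,y)$ consists of those *proposals* $s$ for which $(s,y)$ is hot. The proposals are defined recursively.

* If $b$ is a leaf, they are the times $s$ such that $x=\rho_b(s)$ satisfies $L_b/2\le y-x<2L_b$ and $(x,y)$ is hot.
* Otherwise they are the members of $\mathrm{List}(b',y')$, over all children $b'$ with $L_{b'}\le2y$. Here $y'=\mathrm{back}_{b'}(y)$ if $k\ne3$ and this hop is cold. In all other cases $y'=y$.

By (3), $\mathrm{List}(b,y)$ depends only on gains between times up to $y$. Also by (3), for $b=[L,L')$,
$$s\in\mathrm{List}(b,y)\quad\Longrightarrow\quad L/2\le y-s<2L'.\tag{4}$$

The next lemma shows that a cold hop cannot lose an optimal candidate.

**Lemma 4.** *Suppose that $g(s,t)=C$ and $t-s\in b$. If $y=\mathrm{back}_b(t)$ and $(y,t)$ is cold, then $s\in\mathrm{List}(b,y)$.*

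*Proof.* Follow the recursion from $b$ through the bands that contain $t-s$. None of them is omitted: if the next one has start $L\le t-s$, then the current time exceeds $t-L/4\ge L/2$. The recursion therefore reaches a leaf $b^*$ at some time $y^*$. Let $x=\rho_{b^*}(s)$. By (3),
$$L_{b^*}/2\le y^*-x<2L_{b^*}.$$

The paths from $s$ to $x$ and from $y^*$ to $t$ consist of cold hops. For $k\neq3$ they have at most $r-1$ and $r$ hops respectively. For $k=3$ each has at most one. In both cases there are at most $k-1$ hops in total, so (1) gives
$$g(x,y^*)\ge C-(k-1)\theta=\theta.$$
Thus $s$ is proposed at the leaf.

Every time $z$ visited by the recursion is joined to $t$ by at most $k-1$ cold hops. Hence $g(s,z)\ge\theta$, and $s$ is retained on every level. □

Algorithm 1 computes $\mathrm{opt}(t)$. To *try* $s$ means to evaluate $v(s,t)$ and update the smallest value found so far, `best`, together with its minimizer.

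```
Open(b):
    y ← back_b(t)
    try every s in List(b, y)
    add b to the heap with key v(y, t)

Step(t):
    best ← ∞;  heap ← empty
    try every s ≥ 0 with 0 < t − s < L_0
    for the top bands b, in increasing order:
        if L_b > t or v(t − L_b, t) ≥ v(t − 1, t) + C: break
        Open(b)
    while the heap is non-empty and its least key ≤ best + C − θ:
        remove the band b with the least key
        if b is a leaf: try every s ≥ 0 with t − s in b
        else: Open every child of b with start ≤ t
    opt(t) ← best;  prev(t) ← its minimizer
```

**Algorithm 1:** DPhop. Lists and representatives are computed when first requested and are then stored. They involve only times before $t$.

Whether a hop ending at $t$ is hot depends on the unknown value $\mathrm{opt}(t)$. The order of removal from the heap resolves this difficulty.

**Lemma 5.** *For every choice of grids, Step$(t)$ computes $\mathrm{opt}(t)$. Moreover, the backward hop from $t$ is hot for every band removed from the heap.*

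*Proof.* Assume by induction that the earlier values are correct. A hop $(y,t)$ is hot exactly when its key is at most $\mathrm{opt}(t)+C-\theta$.

Suppose that `best` exceeds $\mathrm{opt}(t)$ when the loop condition is tested, and let $s$ be an optimal candidate. Then $s$ has not been tried, so $t-s\ge L_0$. Since $t-1$ has been tried, Lemma 2 shows that the top band containing $t-s$ was opened.

Let $b$ be the deepest opened band containing $t-s$. It is still in the heap, because its removal would have tried $s$ or opened a deeper such band. Its hop is hot, because otherwise Lemma 4 shows that $s$ was tried when $b$ was opened. Hence the least key is at most $\mathrm{opt}(t)+C-\theta$. The loop continues, and the band it removes has a hot hop.

Once `best` equals $\mathrm{opt}(t)$, the loop condition is exactly the test for a hot hop. Each band is opened at most once, so the loop terminates. □

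**Theorem 1.** *Fix $k\ge2$. For every cost with the ITIP and every $C>0$, DPhop computes $\mathrm{opt}(t)$ and $\mathrm{prev}(t)$ correctly for all $t\le T$, using at step $t$ only the data up to time $t$. For every horizon $\Delta$, its expected total complexity is*
$$O\big(T\alpha_k(\Delta)+N_{1-1/k}\big).$$
*The expectation is over the grids only. The algorithm needs no knowledge of $T$, $\Delta$ or $N_{1-1/k}$.*

*Proof.* Correctness is Lemma 5. By Lemma 2, only top bands with start below $\Delta$, and their descendants, are used. By Lemma 3, the number $a$ of these top bands is $O(\alpha_k(\Delta))$. Bands are generated in increasing order up to start $2t$, at a total cost of $O(\log T)$.

For $b=[L,L')$, let $M_b$ count the hot pairs with length in $[h_b,2h_b)$. Let $n_b(y)$ count the hot pairs ending at $y$ with length in $[L/2,2L')$, and put $H_b=\sum_yn_b(y)$. On one level, the first ranges are disjoint, and a length lies in at most three of the second ranges. Hence
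$$\sum_bM_b\le rN,\qquad\sum_bH_b\le3rN.\tag{5}$$

Let $Y_b$ be the set of times with a hot forward or backward $b$-hop, and let $X_b=Y_b\cup(G_b\cap[0,T])$. The length of a hop from a given time is uniform on $[h_b,2h_b)$, so
$$\mathbb E|Y_b|\le\frac{2M_b}{h_b},\qquad\mathbb E|X_b|\le\frac{T+1+2M_b}{h_b}.\tag{6}$$
For a non-leaf band $p$, all representatives that are used, and all times at which a list is computed, lie in $X_p$. Such a band has at most $\sqrt{L_p}$ children, and
$$\sum_p\sqrt{L_p}\;\mathbb E|X_p|=O(T+N)\sum_pL_p^{-1/2}=O(T+N).\tag{7}$$
The work is now divided into five parts.

*Representatives.* Keep $R_b$ as a sorted list. When it is needed up to a time $z$, first extend the parent's list up to $z$, and then process the parent's unprocessed elements up to $z$ in order. For a top band, the parent's list is the list of all times. The stationary points and the landing points form two increasing sequences, which are merged up to $z$. Each representative stores its immediate preimages, so $\rho_b^{-1}(x)$ can be enumerated in time proportional to its size.

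The total work is $O(T)$ for a top band and $O(|X_p|)$ for a child of $p$, plus $O(1)$ per request. By (7), the expected sum is $O(Ta+T+N)$. The requests are counted below.

*The search at time $t$.* Leave aside the computation and reading of lists. Let $L^*$ be the largest start of a removed band, or $0$ if there is none. Each power of two is the start of at most $r$ bands. Thus the removed leaves cost $O(L^*)$, and the loop performs $\nu=O(\sqrt{L^*})$ heap operations and list requests. The initial heap is built in linear time. Since $\nu\log(2+a+\nu)=O(1+a+\nu^2)$, the step costs $O(1+a+L^*)$.

By Lemma 5, the expected sum of $L^*$ over all $t$ is at most
$$\sum_bL_bM_b/h_b=O(N).$$

*Requesting and reading lists.* Lists of $b$ at points of $G_b$ are stored in a growing array, at cost $O(1+T/h_b)$. Any other $\mathrm{List}(b,y)$ is requested only by its parent's list at $y$. Thus every list is computed at most once, and (7) bounds the expected number of requests made by non-leaf lists.

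For each time $y$, lists of $b$ are read at most once by Step$(y)$ and at most once by the parent's list at $y$. The list read is the one at $y$ or at $\mathrm{back}_b(y)$. Each element costs $O(1)$ to evaluate, filter and deduplicate with a marking array. A grid point equals $\mathrm{back}_b(y)$ for at most $h_b$ times $y$. By (4), the reading cost for $b$ is at most a constant times
$$\sum_yn_b(y)+h_b\sum_{y\in G_b}n_b(y).$$
This has expectation $2H_b$, and (5) bounds the sum over $b$ by $O(N)$.

*Scanning representatives at a leaf.* Let $b$ be a leaf with start $L$. If $\mathrm{List}(b,y)$ is computed at step $t$, then $y>t-L/4$, while $R_b$ has been extended no further than $t-L/2$. A backward scan of $R_b$ therefore costs $O(1+|R_b\cap(y-2L,y)|)$.

Suppose that $k\ne3$. Then $y\in Y_b\cup G_b$. The times $y\in Y_b$ cost $O(L|Y_b|)$, which has expectation $O(M_b)$ by (6). For the times $y\in G_b$, each representative is scanned at most $2L/h_b=O(1)$ times. This work is charged to its construction.

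Suppose that $k=3$, and let $p$ be the parent of $b$. Now $y\in G_p\cup G_b$, and the representatives lie in $G_p\cup G_b\cup Y_b$. Those in $Y_b$ again cost $O(L|Y_b|)$. The remaining pairs of grid points number $O((T/h_p)(L/h_p))$. The starts of the children of $p$ sum to less than $L_p^2$, so these pairs cost $O(T)$ for each top band.

*Proposals at a leaf.* If $\rho_b(s)=x\ne s$, then the last hop taken belongs to some band $p$ among $b$ and its ancestors. Thus $x\in G_p$ and $x-s<2rh_p$. For every fixed $x$, summing over these at most $r$ bands gives
$$\mathbb E|\rho_b^{-1}(x)|\le1+\sum_p2rh_p\Pr(x\in G_p)\le1+2r^2.$$
The preimage of $x$ is enumerated at most once for each hot pair $(x,y)$ counted by $H_b$. The set of hot pairs does not depend on the grids. Hence the expected cost is $O(H_b)$.

By (5), the five parts sum to $O(Ta+T+N)$. □

For $k=2$ there is a single level, every time is its own representative, and the bound is $O(T\log\Delta+N_{1/2})$. By Lemma 1, this is $O(T\Delta)$ under the hypothesis of [8].

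PELT discards candidates permanently, so on particular inputs it may perform fewer than $N_{1/2}$ evaluations. Interleaving the two algorithms attains the smaller total running time up to a constant factor.

## 4 Lower bounds

Call an algorithm *exact* if it accesses the cost only through evaluations and, for every ITIP cost and every outcome of its random choices, returns $\mathrm{opt}(T)$ or an optimal segmentation. It need not be a streaming algorithm. PELT, DPprune and DPhop are all exact in this sense.

The following result of Alon and Schieber [11] is needed. It is also the case $\epsilon=0$ of [13, Theorem 1.1].

> Fix $k\ge2$. If a graph on $D$ ordered points joins every pair by an increasing path of at most $k$ edges, then it has $\Omega(D\alpha_k(D))$ edges.

The hard costs have two parameters, an integer $3\le D\le T+1$ and a number $0<\gamma<C$. For $\ell=t-s\ge1$, put
$$c_{D,\gamma}(s,t)=C\ell-d(s,t),\qquad d(s,t)=\begin{cases}C&\ell=1,\\ \gamma&2\le\ell<D,\\ -2C\ell&\ell\ge D.\end{cases}$$
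Empty segments have cost zero.

**Lemma 6.** *The cost $c_{D,\gamma}$ is $(D,4C,3)$ SITIP, and its gain function is $d$. If $j\ge1$ and $(j+1)\gamma>C$, then in every terminating run of an exact algorithm on this cost, each pair $(s,t)$ with $2\le t-s<D$ is joined by an increasing path of at most $j$ evaluated pairs, all of length at least two.*

*Proof.* The function $d$ is subadditive. Indeed, when $\ell<D$ each part of a proper subdivision has value at least $\gamma$, and when $\ell\ge D$ each part has value at least $-2C$ times its length. Also $d\le C\ell$, so the cost has the ITIP. Cutting the first point off a window of length $D$ saves at least $2CD\ge4C$, which gives the SITIP.

A segmentation of $(0,t]$ has score $Ct+\sum(C-d)$, where the sum is over its segments. Therefore $\mathrm{opt}(t)=Ct$ and $g=d$. The unique optimal segmentation consists of singletons.

Fix a run. Form a directed graph from the evaluated pairs, all pairs of length one, and all pairs of length at least $D$, with weights $d$. Let $d'(s,t)$ be the least weight of an increasing path from $s$ to $t$. Then $d'$ is subadditive and $d'\le C\ell$, so $c'=C\ell-d'$ has the ITIP. Since $d$ is subadditive, $d'=d$ on every edge of the graph. The algorithm therefore has the same run on $c'$.

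Suppose that $d'(s,t)>C$ for some pair. Under $c'$, the segment $(s,t]$ together with singletons has score below $CT$, while the singletons alone still have score $CT$. The output would then be wrong. Hence $d'\le C$ everywhere.

For $2\le t-s<D$, every edge between $s$ and $t$ has weight at least $\gamma$. A path of weight at most $C$ thus has at most $j$ edges. It cannot use an edge of length one, since that edge alone weighs $C$. All of its edges were therefore evaluated. □

**Theorem 2.** *Fix $0\le\lambda<1$ and let $k=\lfloor1/(1-\lambda)\rfloor$. Let $3\le\Delta\le T+1$ and $T\le N\le T\Delta$. Over ITIP costs with horizon $\Delta$ and $N_\lambda\le N$, the least possible worst-case expected number of evaluations of an exact algorithm is*
$$\Theta(T\Delta)\quad\text{if }\lambda<\tfrac12,\qquad\qquad\Theta\big(T\alpha_k(\Delta)+N\big)\quad\text{if }\lambda\ge\tfrac12.$$
*The lower bounds are attained on costs that satisfy the hypothesis of [8] with a window of length at most $\Delta$.*

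*Proof.* For $\lambda\ge1/2$, the upper bound follows from Theorem 1, since $N_{1-1/k}\le N_\lambda$. For $\lambda<1/2$, use Theorem 1 with parameter $2$ and the bound $N_{1/2}\le T\Delta$.

For the lower bounds, choose $\gamma$ with $C/(k+1)<\gamma<(1-\lambda)C$. The cost $c_{\Delta,\gamma}$ has horizon $\Delta$ and $N_\lambda=T$. Apply Lemma 6 with $j=k$, and let $Q$ be the number of evaluations.

If $k=1$, all pairs of lengths $2,\dots,\Delta-1$ are evaluated, so $Q=\Omega(T\Delta)$.

If $k\ge2$, all pairs of length two are evaluated, so $Q\ge T-1$. Add the $T$ pairs of length one, and apply the bound of Alon and Schieber in each of $\lfloor(T+1)/\Delta\rfloor$ disjoint blocks of $\Delta$ consecutive times. This gives $Q+T=\Omega(T\alpha_k(\Delta))$, and hence $Q=\Omega(T\alpha_k(\Delta))$.

It remains to obtain $\Omega(N)$ when $N\ge3T$. Take $D=\lfloor N/T\rfloor\le\Delta$ and $\gamma=2C/3$. This cost has horizon $\Delta$ and $N_\lambda\le TD\le N$. Lemma 6 with $j=1$ forces $\Omega(TD)=\Omega(N)$ evaluations.

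All the costs used have $n=3$ and $\kappa=4C$, so $C\le\kappa/(n+1)$. □

In particular, the SITIP alone cannot give any exact algorithm a better worst-case bound than $O(T\Delta)$. An improvement in this generality must involve a further parameter of the input, as Theorem 1 does.

## 5 Data with long segments

Near-ties measure how ambiguous the solution is. Cutting an optimal segmentation at $t$ raises its score by at most $C$. Its part before $t$ can then be replaced by the best segmentation ending in $(s,t]$. It follows that every $\lambda$-near-tie is a segment of some segmentation with score at most $\mathrm{opt}(T)+(1+\lambda)C$.

The following deterministic condition makes near-ties rare. It asks that each change be evident within a short distance, and that cuts far from the changes save little. Write
$$\mathrm{sav}(q,s,t)=c(q,t)-c(q,s)-c(s,t)=g(q,s)+g(s,t)-g(q,t).$$

**Corollary 1.** *Fix $k\ge2$ and let the cost have the ITIP. Let $1\le w\le W$ be integers, and let $0=\tau_0<\dots<\tau_m=T$ have gaps at least $2W$. Assume that*

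1. *$\mathrm{sav}(\tau_i-w,\tau_i,\tau_i+w)\ge4C$ for $0<i<m$;*
2. *$\mathrm{sav}(q,s,t)<C/k$ whenever $\tau_i+W\le s<t\le\tau_{i+1}-W$ and $\max(0,\tau_i-w)\le q<s$.*

*Then DPhop has expected complexity $O(T(W+\alpha_k(T)))$. PELT and DPprune each make $\Omega\big(\sum_i(\tau_{i+1}-\tau_i-2W)^2\big)$ evaluations.*

*Proof.* The first assumption gives $g(\tau_i-w,\tau_i+w)\le-2C$. By (1), a pair enclosing this window has gain at most zero, so it is cold.

Call a time *inner* if it lies in some $[\tau_i+W,\tau_{i+1}-W]$. Two inner times in different such intervals enclose a window, so they form a cold pair. Now let $s<t$ be inner times in the same interval, and let $q=\mathrm{prev}(s)$. The pair $(q,s)$ is hot, so $q\ge\max(0,\tau_i-w)$. Hence
$$g(s,t)=\mathrm{sav}(q,s,t)+g(q,t)-C<C/k.$$

Every hot pair therefore has an endpoint at distance less than $W$ from some $\tau_i$. Since it encloses no window, its other endpoint lies in $[\tau_{i-1}-w,\tau_{i+1}+w]$, where $\tau_{-1}=0$ and $\tau_{m+1}=T$. Summing over $i$ gives $N_{1-1/k}=O(WT)$. Theorem 1 with horizon $T+1$ proves the first claim.

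For inner times $s<t$ in the same interval, the pair $(\mathrm{prev}(t),t)$ is hot, so $\mathrm{prev}(t)<\tau_i+W\le s$. Then (1) gives $g(s,t)\ge0$. PELT discards $s$ only on finding $g(s,t)<0$, and DPprune makes $s$ a barrier only if $g(s,t)\le-C$. Both therefore evaluate all of these pairs. □

For example, take constant fits with squared loss and $C=1$, and let the signal alternate between runs of zeros and ones, each of length at least $258$. With $w=8$ and $W=129$, the saving in the first assumption is $4$, and the saving in the second is at most $w^2/W<1/2$. DPhop with $k=2$ takes expected time $O(T\log T)$, however long the runs are.

For a noisy example, take least squares with $p$ fixed regressors, which includes the piecewise linear cost of [8]. Suppose that the data follow a single model of this class with independent $\mathcal N(0,\sigma^2)$ noise. A saving is at most the sum of the squared norms of two projections of the noise. Each is $\sigma^2$ times a chi-squared variable with at most $p$ degrees of freedom, and $\Pr(\chi_p^2\ge2p+3x)\le e^{-x}$ [14].

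By a union bound over segments, with probability at least $1-1/T$ all savings are at most $2\sigma^2(2p+9\ln T)$. If $C>8\sigma^2(2p+9\ln T)$, then on this event Corollary 1 applies with $k=4$ and $m=w=W=1$. DPhop makes $O(T\log^*T)$ fits in expectation, whereas PELT and DPprune make $\Theta(T^2)$.

## 6 Conclusions

Under the ITIP alone, exact streaming segmentation has expected complexity $O(T\alpha_k(\Delta)+N_{1-1/k})$ for every fixed $k\ge2$. For always-correct algorithms that use only cost evaluations, both terms are necessary in the worst case. Half the penalty is the smallest margin at which counting near-ties helps.

The lower bounds do not apply to algorithms that exploit the formula of a particular loss. The results are theoretical, and no experiments are reported. It remains open whether a deterministic algorithm can attain the same bounds, and whether the lower bounds persist when a small probability of error is allowed.
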